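# What Fair Wasserstein Pre-processing Converges To, and How to Make It Fair Downstream

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-processing aims to repair a dataset once, for every model later trained on it. FairWASP deletes and duplicates rows so as to reach demographic parity at the least Wasserstein distance, but its effect on downstream models has remained open. We determine the large-sample limit of the reweighted data. In fixed dimension the limit is given by a race of exponential clocks. When the dimension $k$ grows like $\log n$ through noise features, it is given by entropic optimal transport. These laws reveal a sharp threshold in the cost matrix. Below it, in fixed dimension, the data satisfy parity while the joint law of features and labels returns to the original one. Learners that do not use the protected attribute are then asymptotically unaffected. For Gaussian features, the effect that remains in growing dimension is of order $n^{-2/k}$. We then give a different cost matrix, whose optimal integer weights are found in $O(n\log n)$ time. One such reweighting equalizes mean scores on fresh data for every group-calibrated learner of finite pseudo-dimension, however misspecified. This guarantee comes with a finite-sample bound and makes no assumption on the feature distribution.

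## 1 Introduction

The holder of a dataset often does not know which models will be trained on it, and may be forbidden to edit its entries. Reweighting suits this situation, especially with integer weights, which only delete and duplicate rows.

Xiong et al. (2024a) proposed FairWASP, which selects the reweighting closest to the data in Wasserstein distance among those with equal label rates across groups. This guarantee concerns the dataset. They left open the downstream fairness–utility tradeoff at a given sample size, and the downstream effect of the cost matrix.

Neither question can be answered by solving the same problem for the population. When the groups overlap, the population problem fixes how much mass changes group or label, but is indifferent to whose mass it is. In a sample, that choice is made by nearest-neighbor distances. They vanish from the objective, yet they determine what a model learns.

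**Contributions.**

1. We find the limit of the reweighted distribution in fixed and in growing dimension (Section 4). The results cover any number of groups and labels, real or integer weights, and all constraints on the group–label table simultaneously.
2. For binary groups and labels, we find a sharp threshold below which FairWASP asymptotically does nothing for attribute-blind learners (Section 5). Standardized Euclidean distance with equally large groups lies below it. For Gaussian features we obtain the limit in closed form as a function of $n^{-2/k}$.
3. We identify what a training distribution must satisfy to be fair for all calibrated learners, and attain it with a new cost matrix (Section 6). To our knowledge, this is the first reweighting whose downstream disparity provably vanishes for unknown, misspecified learners on general feature spaces.

Proofs that are only sketched below are given in full in the Supplementary Materials.

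## 2 Background

**Setup.** The rows $Z_i=(X_i,D_i,Y_i)$, $i\le n$, are i.i.d. from $P$, with features $X$, group $D\in\mathcal D$ and label $Y$. We call $A=(D,Y)$ the *cell*. There are $K$ cells, each of positive probability. Write $P_n$ for the empirical law and $P_\theta=\frac1n\sum_i\theta_i\delta_{Z_i}$ for its reweighting. Put $\|Q-Q'\|_{\mathcal F}=\sup_{\varphi\in\mathcal F}|Q\varphi-Q'\varphi|$. Function classes are assumed pointwise measurable. A *GC class* is a uniformly bounded class with $\|P_n-P\|_{\mathcal F}\to0$.

For binary labels, let $\eta(x,d)=P(Y=1\mid x,d)$, $p=P(Y=1)$, $p_d=P(Y=1\mid d)$ and $\pi_d=P(D=d)$.

**Downstream Demographic Parity.** The disparity of a score $s(x,d)\in[0,1]$ on fresh data is
$$\operatorname{disp}(s)=\max_{d,d'}\big|E_P[s\mid D=d]-E_P[s\mid D=d']\big|.$$
This is the parity gap of the classifier that predicts $1$ with probability $s$. A score is *blind* if it does not depend on $d$. It is *group-calibrated* on a training law $Q$ if $E_Q[s-Y\mid D=d]=0$ for every $d$. For a logistic model or neural network with unpenalized group intercepts, this is the first-order condition of the log loss in those intercepts. It does not require a correct model.

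**Pre-processing via Reweighting.** Kamiran and Calders (2012) use one weight per cell. Zeng et al. (2024) tune such weights so that the Bayes classifier for a given loss is fair and optimal. Sharma et al. (2025) make all cost-sensitive Bayes classifiers fair by changing the distribution within a parametric family. Sohn, Lin and Song (2026) transform the data and bound the behavior of downstream models relative to an upstream model. Xiong et al. (2024b) bound downstream discrepancies by the Wasserstein distance, which does not vanish when the data are biased. Fukuchi, Hara and Maehara (2020) and Lafargue et al. (2025) use similar projections deliberately, to make a fixed model pass an audit.

**Wasserstein Distance and Nearest Neighbors.** Blanchet and Kang (2021) find limit laws for the *value* of a sample-supported Wasserstein projection when the population satisfies the constraint. We study the *optimizer* when it does not. The link between Wasserstein reweighting and nearest neighbors is known for covariate shift (Reygner and Touboul 2022; Lang, Zhang and Liu 2026). We use local Poisson approximation in the manner of Penrose and Yukich (2003). In growing dimension we use the large deviations of random codebooks, where Gibbs kernels are classical (Dembo and Kontoyiannis 2002).

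## 3 The FairWASP Optimization Problem

A *plan* is a nonnegative $n\times n$ matrix $\Pi$ with unit row sums. Its weights are $\theta_j=\sum_i\Pi_{ij}$ and its cost is $\frac1n\sum_{ij}\Pi_{ij}c_{ij}$, where
$$c_{ij}=\big(|X_i-X_j|^2+\gamma_{A_iA_j}^2\big)^{1/2},\qquad \gamma_{aa}=0,\quad \gamma_{ab}>0\ \ (a\ne b).$$
Euclidean distance between rows, with fixed column scalings, has this form. FairWASP minimizes the cost subject to
$$\frac{P_n(y)P_\theta(d)}{1+\epsilon}\le P_\theta(d,y)\le(1+\epsilon)P_n(y)P_\theta(d)\quad\text{for all }d,y.\tag{1}$$

The *share* $t_{ab}(\Pi)$ is the fraction of the mass of cell $a$ sent to cell $b$. A plan is *efficient* if no plan with the same shares is cheaper. Let $R_{ib}$ be the distance from $X_i$ to the nearest row of cell $b$, and let $C_{ib}=(R_{ib}^2+\gamma_{A_ib}^2)^{1/2}$. Both vanish for $b=A_i$. We work on the event that no cell is empty, whose probability tends to one.

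**Lemma 1.** *(a) A plan is efficient if and only if there are prices $\lambda_{ab}\in\mathbb R$ such that each row $i$ sends mass only to nearest rows of cells $b$ minimizing $C_{ib}-\lambda_{A_ib}$.*

*(b) Under any constraint on the cell totals $P_\theta(a)$, with real or integer weights, every optimal $\theta$ comes from an efficient plan.*

*Proof.* Fixing the shares leaves one transportation problem per source cell, and (a) is complementary slackness. The shares determine the cell totals, which gives (b) for real weights. For integer $\theta$, take an integral optimal plan. The transportation problems for its shares have integral optimal solutions. These are also feasible, so they cannot be cheaper. ∎

Efficient plans therefore cover FairWASP and its nonconvex pairwise variant. They also cover the row-wise minimizers returned by the dual algorithm of Xiong et al. (2024a), for any multipliers.

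## 4 Limits of the Optimization Problem

Step 1 replaces data-dependent prices by deterministic ones. Steps 2 and 3 compute the two limits.

### Step 1: Shares Determine the Plan

**Lemma 2.** *Let $\xi=(\xi_b)$ be a random vector with at most $K$ coordinates.*

*(a) If $B$ is the unique minimizer of $\xi_b-\lambda_b$ and $B'$ is a minimizer of $\xi_b-\lambda'_b$, then*
$$\Pr(B\ne B')\le K\,\|\mathrm{law}(B)-\mathrm{law}(B')\|_1 .$$

*(b) Suppose the differences $\xi_b-\xi_{b'}$, $b\ne b'$, have no atoms. Then for every positive probability vector $t$ there are prices whose minimizer $B^t$ has law $t$.*

*Proof of (a).* If $B\ne B'$, adding the two optimality inequalities gives $\lambda'_B-\lambda_B<\lambda'_{B'}-\lambda_{B'}$. Number the coordinates $1,2,\dots$ in nondecreasing order of $\lambda'_b-\lambda_b$. Then $\mathbf 1\{B\neq B'\}\le B'-B$. Take expectations. ∎

Part (b) is standard in semi-discrete transport (Aurenhammer, Hoffmann and Aronov 1998), and Supplement A includes a proof. By (a), $B^t$ is almost surely unique and extends continuously, in probability, to all probability vectors. At a boundary point $t$ it is the price rule on the support of $t$. Indeed, the approximating rules agree with price rules on that support with probability tending to one, and (a) applies.

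**Lemma 3.** *Suppose nearest rows are almost surely unique, $\varphi$ is bounded, and $t\mapsto Q_t$ is continuous in total variation on the set of share matrices. Suppose that for every positive $t$ there are deterministic prices, depending on $n$, with almost surely unique minimizers, whose plan satisfies $t(\Pi)\to t$ and $P_\theta\varphi\to Q_t\varphi$ in probability. Then*
$$\sup_{\Pi\text{ efficient}}|P_\theta\varphi-Q_{t(\Pi)}\varphi|\to0\quad\text{in probability.}$$

*Proof.* Let $\Pi^t$ be the plan for those prices and let $\Pi$ be efficient. Apply Lemma 2(a) to a uniformly random row of each cell, drawing $B$ from $\Pi^t$ and $B'$ from $\Pi$. The two reweighted laws differ in total variation by at most $K\max_a\|t_a(\Pi)-t_a(\Pi^t)\|_1$. Now let $t$ range over an arbitrarily fine finite net of positive matrices. ∎

### Step 2: Fixed Dimension

**Assumption 1.** *$X\in\mathbb R^k$ with $k$ fixed, $P(X\in dx,A=b)=f_b(x)\,dx$, and the sets $\{f_b>0\}$ coincide.*

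No continuity or moment condition is imposed. Draw $(X,A)\sim P$ and independent standard exponentials $E_b$. With $v_k$ the volume of the unit ball, put
$$\xi_A=0,\qquad \xi_b=\frac1{2\gamma_{Ab}}\Big(\frac{E_b}{v_kf_b(X)}\Big)^{2/k}\quad(b\ne A).\tag{2}$$
Given $A=a$, let $B=B^{t_a}$ be the rule of Lemma 2. Define $Q_t$ as the law of $(X,B)$.

**Theorem 4.** *Under Assumption 1, for every GC class $\mathcal F$,*
$$\sup_{\Pi\text{ efficient}}\|P_\theta-Q_{t(\Pi)}\|_{\mathcal F}\to0\quad\text{in probability.}$$

*Proof Sketch.* The rescaled nearest-neighbor costs converge to (2), so Lemma 3 handles continuous functions. A bound on how often one row can be a near neighbor extends the result to GC classes. ∎

In particular, if cell $a$ sends a share in $(0,1)$ to cell $b$ and keeps the rest, a row at $x$ moves with limiting probability
$$1-\exp(-\tau f_b(x)),\tag{3}$$
where the share determines $\tau$.

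### Step 3: Growing Dimension

For a log-concave density $\nu$ on $\mathbb R$ and $\beta>0$, define
$$M_\beta(w)=\int e^{-\beta(w-w')^2}\nu(dw'),\qquad \Lambda(\beta)=\int\log M_\beta\,d\nu,\qquad H(\beta)=\beta\Lambda'(\beta)-\Lambda(\beta).$$
The function $H$ is strictly increasing. It is the mean relative entropy, with respect to $\nu$, of the kernel $e^{-\beta(w-w')^2}\nu(dw')/M_\beta(w)$.

**Assumption 2.** *$X=(U,W)$, where $(U,A)$ has an arbitrary fixed law with $U\in\mathbb R^{k_0}$. The vector $W$ is independent of $(U,A)$ and has $k$ i.i.d. coordinates with density $\nu$. Moreover, $(\log n)/k\to H(\beta)$ for some $\beta>0$.*

Define a law $Q^\beta_t$ as follows. Draw $(u,a)\sim P$ and keep it with probability $t_{aa}$. Otherwise replace it by $(u',b)$, with $b\ne a$, drawn from the law proportional to
$$\exp\big(\beta\lambda_{ab}-\beta|u-u'|^2\big)\,P(du',b).\tag{4}$$
The prices are chosen to give the shares $t_{ab}$. They exist by Lemma 2(b), applied to $\xi_b=\beta^{-1}\log(E_b/m_b(u))$ for $b\neq a$, where $m_b(u)=\int e^{-\beta|u-u'|^2}P(du',b)$. Lemma 2(a) extends $Q_t^\beta$ continuously to all $t$.

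**Theorem 5.** *Under Assumption 2, for every bounded measurable $\varphi(u,a)$,*
$$\sup_{\Pi\text{ efficient}}|P_\theta\varphi-Q^\beta_{t(\Pi)}\varphi|\to0\quad\text{in probability.}$$

*Proof Sketch.* Each $R_{ib}^2$ is a function of $W_i$ plus a term with a Gumbel limit. The first term fluctuates on a diverging scale and decides which rows move. The second decides where they go. ∎

The kernel (4) minimizes squared distance plus $\beta^{-1}$ times relative entropy, subject to the shares. Thus the unregularized program performs entropic transport, with the regularization set by $(\log n)/k$.

## 5 Downstream Effect of FairWASP

Let $D$ and $Y$ be binary, with $p<1/2$ and $\delta=\operatorname{Cov}(D,Y)>0$. Up to renaming, this excludes only $p=1/2$ and $\delta=0$. Let $\gamma_{ab}$ equal $\gamma_D$, $\gamma_Y$ or $(\gamma_D^2+\gamma_Y^2)^{1/2}$ when the group, the label or both change. Cells are written $(d,y)$.

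**Theorem 6.** *Let $\Pi$ be an efficient optimal plan under (1), with tolerance $\epsilon=\epsilon_n$. For integer weights assume $n\epsilon_n\to\infty$. Up to a total mass of $O(\epsilon_n)+o_P(1)$, the only moves are the following.*

*(a) Under Assumption 1 with $\gamma_D<2(1-p)\gamma_Y$, or under Assumption 2, mass $\delta/(1-p)$ moves from $(1,1)$ to $(0,1)$.*

*(b) Under Assumption 1 with $\gamma_D>2(1-p)\gamma_Y$, mass $\delta$ moves from $(1,1)$ to $(1,0)$, and mass $\delta$ moves from $(0,0)$ to $(0,1)$.*

*Proof Sketch.* Compare the routes by their cost per unit of covariance removed. ∎

The law $Q_t$ leaves $X$ in place, so Theorems 4 and 6 give the following.

**Corollary 7.** *In Theorem 6, let Assumption 1 hold and $\epsilon_n\to0$. Then $\|P_\theta-P\|_{\mathcal F}\to0$ in probability for every GC class of functions of $(x,y)$ in case (a), and of $(x,d)$ in case (b).*

In case (a), consider a blind empirical risk minimizer whose losses form a GC class. Trained on the repaired data, it is consistent for the *original, unconstrained* problem. If near-minimizers of that problem approach a score $s^\circ$ in $L^1(P)$, the learned disparity tends to $\operatorname{disp}(s^\circ)$, exactly as without pre-processing.

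With standardized columns, the condition in (a) reads
$$\frac p{1-p}<4\pi_0\pi_1 .$$
It always holds for equally large groups. It also holds for the group–label table of Adult, where $p\approx0.24$ and $\pi_0\pi_1\approx0.22$. Adult has discrete features, so Assumption 1 does not apply to it. Inequality (8) in Supplement B is a deterministic version that allows such features.

**Corollary 8.** *In Theorem 6, let $\epsilon_n\to0$ and let Assumption 2 hold with $\nu=N(0,1)$ and $U\mid(d,y)\sim N(\mu_{dy},I)$. Let $\sigma\in(0,1)$ solve*
$$\sigma e^{\sigma(1-\sigma)}=\lim n^{-2/k}.$$
*The limiting law of $(U,Y)$ differs from the original law only on $\{Y=1\}$, by the signed measure*
$$\frac{\delta}{1-p}\Big[N\big(\mu_{11}+\sigma(\mu_{01}-\mu_{11}),\,(1-\sigma+\sigma^2)I\big)-N(\mu_{11},I)\Big].$$

*Proof.* With $\sigma=1/(1+2\beta)$ we have $\Lambda=\frac12\log\sigma-\beta\sigma$ and $H=-\frac12(\log\sigma+\sigma(1-\sigma))$. The kernel (4) into cell $(0,1)$ is $N((1-\sigma)u+\sigma\mu_{01},\sigma I)$. Apply Theorems 5 and 6(a). ∎

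Here $\sigma$ is within a factor $e^{1/4}$ of $\lim n^{-2/k}$. As $\sigma\to1$, FairWASP acts on $(U,A)$ like one weight per cell. As $\sigma\to0$, its effect on $(U,Y)$ is $O(\sigma)$ in total variation. Gains at moderate sample sizes, such as those reported by Xiong et al. (2024a), are therefore compatible with no gain in the limit.

**Effect of the Distance.** In case (b), formula (3) gives the limiting regression function $\bar\eta$:
$$\bar\eta(x,1)=\eta(x,1)e^{-\tau_1f_{10}(x)},\qquad 1-\bar\eta(x,0)=(1-\eta(x,0))e^{-\tau_0f_{01}(x)}.$$
The correction follows Lebesgue densities, so it depends on how the features are recorded. For example, let $k=1$ and let $f_b$ be continuous and positive on a compact interval. Let $r(x)\in(0,1)$ be any continuous moving probability with the required total mass. An increasing change of variable with derivative $-f_b/\log(1-r)$ turns (3) into $r$. The choice of scale can thus decide who is affected, and can reverse the ranking of individuals within a group.

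## 6 RankWASP: Extension to Downstream Guarantees

Now let $Y$ be binary, with at least two groups and $X$ in a standard Borel space.

**(1) What can be guaranteed.** Measure the signal in a training law $Q$ by $I(Q)=E_Q|Q(Y=1\mid X)-Q(Y=1)|$. Write $Q_d=Q(\cdot\mid D=d)$.

**Theorem 9.** *Let $Q$ be any training law giving positive mass to each group.*

*(a) For any $d,d'$, there is a binary feature $\mathbf 1_S(X)$ whose blind least-squares fit on $Q$ has disparity at least $\frac25I(Q)\,\mathrm{TV}(P_{X|d},P_{X|d'})$.*

*(b) For any $d$, some score that is group-calibrated on $Q$, with at most two values per group, has disparity at least $\frac15I(Q_d)\,\mathrm{TV}(P_{X|d},Q_{X|d})$.*

*Proof Sketch.* The gap of a two-valued fit is bounded below by a product of two signed measures of $S$. One of five sets formed from their Hahn decompositions makes the product large. ∎

Part (a) is related to impossibility results of Lechner et al. (2021) and Alabdulmohsin and Lucic (2021). It rules out a useful guarantee for all blind learners. By (b), a guarantee for all group-calibrated learners requires preserving the feature law in every group that retains signal. It also requires equal label rates, as group-wise constant scores show. Editing labels can meet both requirements. We now meet them by deletion and duplication alone, without Assumption 1.

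**(2) A rank cost.** Fix a measurable sorting key $\iota(x,d)\in[0,1]$. Sort each group by it, break ties at random, and close the list into a cycle. Moving row $i$ forward by $\ell$ places costs $\ell/E_i$, where the $E_i$ are independent standard exponentials. Moves between groups are forbidden. A group with $n_d$ rows must give weight $\operatorname{round}(n_d\hat p)$ to its positives, where $\hat p=P_n(Y=1)$. The following algorithm solves this problem exactly, over both real and integer weights, in $O(n\log n)$ time given the keys.

> **Algorithm 1: RankWASP.** For each group $d$ that contains both labels:
> 1. Let $N_d$ be $\operatorname{round}(n_d\hat p)$ minus the number of positives in the group.
> 2. For each row $i$, let $\ell_i$ be the number of steps to the next row of the opposite label.
> 3. Select the $|N_d|$ rows with smallest $\ell_i/E_i$, among the negatives if $N_d\ge0$ and among the positives otherwise.
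> 4. Replace each selected row by a copy of that next row.

**(3) The guarantee.** Let $Q^\star$ have the same law of $(X,D)$ as $P$, and regression function $\eta^\star$ defined by
$$\operatorname{logit}\eta^\star(x,d)=\operatorname{logit}\eta(x,d)+\tau_d,\qquad E_P[\eta^\star\mid D=d]=p .$$
This is the kind of tilt that cell weights produce, but with the feature law held fixed. Algorithm 1 realizes it without estimating $\eta$, by a mechanism akin to the logistic Bernoulli factory (Huber 2017). Writing $i^+$ for the successor of row $i$ in its cycle, let
$$\omega_n=E\,\frac1n\sum_i|\eta(X_{i^+},D_i)-\eta(X_i,D_i)|.$$

**Theorem 10.** *Suppose $\kappa\le\eta\le1-\kappa$ for some $\kappa>0$, and $n\ge2$. For every class $\mathcal F$ of $[0,1]$-valued functions with pseudo-dimension at most $v\ge1$, the weights of Algorithm 1 satisfy*
$$E\|P_\theta-Q^\star\|_{\mathcal F}\le C r_n,\qquad r_n=\omega_n+\sqrt{\frac{v\log^3n}{n}},$$
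*where $C$ depends only on $\kappa$ and $\min_d\pi_d$. For every feature distribution:*

*(a) $\omega_n\to0$ if each $\iota(\cdot,d)$ is injective.*

*(b) $\omega_n=O(n^{-\alpha/k})$ if $\eta$ is $\alpha$-Hölder on $[0,1]^k$, with $\alpha\le1$, and $\iota$ is the Hilbert curve order.*

*(c) $\omega_n\le2E|\eta-g_D(\iota)|+2|\mathcal D|/n$ for all monotone $g_d:[0,1]\to[0,1]$.*

*Proof Sketch.* For a fixed cutoff on $\ell_i/E_i$, the expected weights are nearly geometric series summing to $\eta^\star$ and $1-\eta^\star$. Moves have logarithmic length, so the weights concentrate. Selections for different cutoffs are nested, which handles the data-dependent cutoff. ∎

Part (c) does not involve the dimension. The key may be any pilot score fitted on independent data, and only its ranking matters.

**Corollary 11.** *Under the conditions of Theorem 10, the following hold, with the same weights for every learner.*

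*(a) Let $\mathcal S$ be a class of scores with pseudo-dimension at most $v$. Every data-dependent $\hat s\in\mathcal S$ that is group-calibrated on $P_\theta$ has $E\operatorname{disp}(\hat s)\le Cr_n$.*

*(b) Among laws with the $(X,D)$-marginal of $P$ and label rate $p$ in each group, $Q^\star$ minimizes both $\mathrm{KL}(\cdot\|P)$ and $\mathrm{TV}(\cdot,P)$.*

*(c) An empirical risk minimizer on $P_\theta$ whose losses lie in $\mathcal F$ has expected excess $P$-risk, over the unconstrained best in its class, at most $2\sum_d\pi_d|p-p_d|+Cr_n$.*

*Proof.* For (a), $\pi_d(E_P[\hat s\mid d]-p)=(Q^\star-P_\theta)[(\hat s-Y)\mathbf 1\{D=d\}]$, and Theorem 10 applies to each of the two terms.

For (b), $\log(dQ^\star/dP)$ is $\tau_dy$ plus a function of $(x,d)$. Hence $\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|Q^\star)+\mathrm{KL}(Q^\star\|P)$ for every admissible $Q$. Also $\mathrm{TV}(Q,P)\ge\sum_d\pi_d|p-p_d|$. Equality holds for $Q^\star$, because $\eta^\star-\eta$ has one sign in each group.

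Part (c) follows from this equality and Theorem 10. ∎

**Comparison with Other Reweightings.** The FairWASP rows below refer to Assumption 1 and $\epsilon_n\to0$.

| Method | Time | Limit preserves | Parity for all group-calibrated learners | Keeps within-group ranking |
|---|---|---|---|---|
| One weight per cell | $O(n)$ | $X$ given $(D,Y)$ | Not in general | Yes |
| FairWASP, case (a) | $\tilde O(n^2)$ | $(X,Y)$ | Not in general | Not in general |
| FairWASP, case (b) | $\tilde O(n^2)$ | $(X,D)$ | Yes | Not in general |
| RankWASP | $O(n\log n)$ | $(X,D)$ | Yes | Yes |

## 7 Conclusions

We determined the limit of fair Wasserstein reweighting in two regimes. With overlapping groups in fixed dimension, one ratio of costs decides whether it leaves blind learners unchanged or equalizes the mean scores of group-calibrated learners. A rank cost gives the latter guarantee for every feature distribution, keeps within-group rankings, and needs only sorting.

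The guarantee concerns mean scores. It cannot extend to all thresholded decisions, since a learner may be constant in one group and informative in another. We have not evaluated RankWASP empirically. Open questions include (i) convergence rates in Theorems 4 and 5, (ii) limits under partial overlap or dependent noise, and (iii) a multiclass version of Algorithm 1.

---

# Supplementary Materials

## A: Proofs of the Limit Laws

### Proof of Lemma 2(b)

Let
$$G(\lambda)=E\big[\max_b(\lambda_b-\xi_b)+\min_b\xi_b\big]-\langle t,\lambda\rangle .$$
This function is finite, convex, and unchanged by adding a constant to all prices. Since ties have probability zero, it is differentiable, and its gradient is the law of the minimizer minus $t$.

Normalize $\max_b\lambda_b=0$ and put $m=\|\lambda\|_\infty$. The integrand is at least $-\min(m,\max_b\xi_b-\min_b\xi_b)$. By dominated convergence, $G(\lambda)\ge m\min_bt_b-o(m)$ as $m\to\infty$. So $G$ attains a minimum, where its gradient vanishes. ∎

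### Proof of Theorem 4

*Continuous functions.* Fix a positive $t$, and let $\lambda_{ab}$ be its prices for (2). In the sample, use the prices $\gamma_{ab}+n^{-2/k}\lambda_{ab}$. Given $X_i$ and all cells, the distances from $X_i$ to the other rows are independent and have no atoms. Nearest rows and minimizers are therefore almost surely unique.

Condition on $Z_1,Z_2$. Almost surely $X_1\ne X_2$, and both are Lebesgue points at which every $f_b$ is positive. For $i\in\{1,2\}$, $b\ne A_i$ and $e_{ib}>0$, consider the event that a further row lies in cell $b$ and in the ball of volume $e_{ib}/(nf_b(X_i))$ centered at $X_i$. For large $n$ these events are disjoint, with probabilities $(e_{ib}+o(1))/n$. The probability that the other $n-2$ rows avoid all of them tends to $\exp(-\sum e_{ib})$.

Hence the variables $nv_kf_b(X_i)R_{ib}^k$ converge jointly to independent standard exponentials. Since
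$$n^{2/k}(C_{ib}-\gamma_{A_ib})=\frac{(nR_{ib}^k)^{2/k}}{C_{ib}+\gamma_{A_ib}},$$
the rescaled costs of rows 1 and 2 converge to independent copies of (2). The limits have no ties and $R_{ib}\to0$. So the destinations of the two rows converge in law to independent draws from $Q_t$, jointly with their source cells.

By exchangeability, for bounded continuous $\varphi$, the first two moments of $P_\theta\varphi$ converge to $Q_t\varphi$ and $(Q_t\varphi)^2$. The shares converge to $t$ in the same way. Lemma 2(a) makes $Q_t$ continuous in $t$, so Lemma 3 proves the claim for this $\varphi$.

*GC classes.* By Stone's lemma (Devroye, Györfi and Lugosi 1996), a point of $\mathbb R^k$ is among the $\ell$ nearest neighbors of at most $c_k\ell$ other sample points. Let $\zeta_{n,\ell}$ be the fraction of rows whose $\ell$ nearest neighbors miss some other cell. The variables $nR_{1b}^k$ are tight. So is the number of rows within distance $(M/n)^{1/k}$ of $X_1$, for each fixed $M$. Therefore $\lim_\ell\limsup_nE\zeta_{n,\ell}=0$.

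Put $f=\sum_bf_b$. For all $0\le\psi\le1$, all efficient plans and all $t$,
$$P_\theta\psi\le(1+c_k\ell)P_n\psi+\zeta_{n,\ell},\qquad Q_t\psi\le\ell P\psi+\sum_bP\big(f(X)>\ell f_b(X)\big).\tag{5}$$
The last sum tends to zero as $\ell\to\infty$.

Rescale $\mathcal F$ to take values in $[0,1]$. A GC class is totally bounded in $L^1(P)$, and $\{|\varphi-g|:\varphi\in\mathcal F\}$ is GC for every bounded $g$. Both facts follow from the preservation of GC classes under continuous maps (van der Vaart and Wellner 2000).

Given $\varepsilon>0$, choose $\ell$ so that both remainders in (5) are eventually below $\varepsilon$ in expectation. Then choose finitely many continuous $[0,1]$-valued functions such that every $\varphi\in\mathcal F$ is within $\varepsilon/(1+c_k\ell+\ell)$ of one of them, say $g$, in $L^1(P)$. Apply (5) to $|\varphi-g|$ and the first part to each $g$. The supremum in the theorem has limiting expectation at most $4\varepsilon$. ∎

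### Proof of Theorem 5

It suffices to treat $\varphi=\mathbf 1\{u\in S,\ a=b\}$ for a Borel set $S$. Regard each $W_i$ as the initial segment of an infinite i.i.d. sequence. Since $\nu$ has all moments, $\Lambda$ is smooth with $\Lambda''>0$. Put $\rho=-\Lambda'>0$.

*The lower tail of a distance.* Let $F_w(y)=\Pr(|w-W|^2\le y)$ in dimension $k$, and define $q_n(w)$ by $nF_w(q_n(w))=1$. We claim that for almost every $w$,
$$q_n(w)/k\to\rho(\beta),\qquad nF_w(q_n(w)+y)\to e^{\beta y}\quad(y\in\mathbb R).\tag{6}$$
We use the following consequence of the Gärtner–Ellis theorem (Dembo and Kontoyiannis 2002). For almost every $w$ and all $0<x<2\operatorname{Var}\nu$,
$$g_k(x):=\frac1k\log F_w(kx)\ \to\ g(x):=\inf_{\beta'\ge0}\{\beta'x+\Lambda(\beta')\}.$$
At $x=\rho(\beta)$ we have $g=-H(\beta)$ and $g'=\beta>0$. Since $g_k(q_n/k)=-(\log n)/k$, this gives the first limit in (6).

The set $\{(w',y):|w-w'|^2\le y\}$ is convex, and marginals of log-concave functions are log-concave (Prékopa 1973). So each $g_k$ is concave. For concave functions converging to a differentiable limit, difference quotients over intervals shrinking to a point converge to the derivative there. Thus $k[g_k((q_n+y)/k)-g_k(q_n/k)]\to\beta y$, which proves (6).

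*The centering is spread out.* We claim that for every $M$,
$$\sup_y\Pr(|q_n(W)-y|\le M)\to0.\tag{7}$$
Fix $J$, and define $q_n^J$ like $q_n$ but without the first $J$ coordinates. Apply (6) to the remaining coordinates and integrate over the first $J$. Dominated convergence gives
$$nF_w(q_n^J+y)\to e^{\beta y}\prod_{l\le J}M_\beta(w_l).$$
By monotonicity in $y$, it follows that $q_n-q_n^J\to-\beta^{-1}\sum_{l\le J}\log M_\beta(w_l)$ almost surely.

This sum is independent of $q_n^J$. Its terms are i.i.d. with finite variance, because $0\ge\log M_\beta(w)\ge-\beta\int(w-w')^2\nu(dw')$. They are nonconstant, because $M_\beta$ is positive, analytic and tends to zero at infinity. So the upper limit in (7) is at most the largest probability that the sum lies in an interval of length $2M+2$. By the central limit theorem, this tends to zero as $J\to\infty$.

*Two rows.* Condition on $Z_1,Z_2$. For $i\in\{1,2\}$, a cell $b$ and $S'\in\{S,S^c\}$, let
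$$G_{ibS'}=\min\{|X_i-X_j|^2-q_n(W_i):\ j\ge3,\ A_j=b,\ U_j\in S'\}.$$
By (6) and dominated convergence, $n$ times the probability that a given row contributes a value at most $y$ tends to
$$e^{\beta y}m_{bS'}(U_i),\qquad m_{bS'}(u)=\int_{S'}e^{-\beta|u-u'|^2}P(du',b).$$

For fixed $i$, the events for different $(b,S')$ are disjoint. For different $i$, Markov's inequality bounds the probability of an intersection by
$$e^{\beta(q_n(W_1)+q_n(W_2))/2+O(1)}\prod_{l\le k}\int e^{-\frac\beta2[(W_{1l}-w')^2+(W_{2l}-w')^2]}\nu(dw').$$
By Cauchy–Schwarz, the $l$-th factor is strictly smaller than $(M_\beta(W_{1l})M_\beta(W_{2l}))^{1/2}$ whenever $W_{1l}\ne W_{2l}$. The strong law then makes the bound equal to $\exp(k[\beta\rho(\beta)+\Lambda(\beta)-c+o(1)])$ for some $c>0$. Since $\beta\rho(\beta)+\Lambda(\beta)=-H(\beta)$, this is $o(1/n)$.

Consequently the $G_{ibS'}$ converge jointly to $\beta^{-1}\log(E_{ibS'}/m_{bS'}(U_i))$, with independent standard exponentials $E_{ibS'}$. The limit is $+\infty$ when $m_{bS'}=0$. For each row, the minimizer of $G_{ibS'}-\lambda_{A_ib}$ therefore has limiting probabilities proportional to $e^{\beta\lambda_{A_ib}}m_{bS'}(U_i)$, as in (4). The two rows are asymptotically independent. Omitting rows 1 and 2 as candidates is harmless: by exchangeability, either is a nearest row for the other with probability $O(1/n)$.

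*Prices.* Fix a positive $t$, with prices $\lambda_{ab}$ in (4). By (7) we can choose $y_{na}$ with $\Pr(q_n(W)\le y_{na})\to1-t_{aa}$. Then $y_{na}/k\to\rho(\beta)$. Use the sample prices
$$\lambda^n_{aa}=0,\qquad\lambda^n_{ab}=(y_{na}+\gamma_{ab}^2+\lambda_{ab})^{1/2}\quad(b\ne a).$$
Distances again have no atoms, so ties have probability zero.

For a row $i$ in cell $a$ and $b\ne a$, the variable $G_{ib}=R_{ib}^2-q_n(W_i)$ is tight. The sign of $C_{ib}-\lambda^n_{ab}$ is the sign of $q_n(W_i)-y_{na}+G_{ib}-\lambda_{ab}$. By (7), with probability tending to one, the row moves exactly when $q_n(W_i)\le y_{na}$. Given $A_i$, this event is independent of $U_i$.

For $b,b'\ne a$, write $C_{ib}-C_{ib'}$ and $\lambda^n_{ab}-\lambda^n_{ab'}$ as differences of squares divided by sums. This gives
$$(C_{ib}-\lambda^n_{ab})-(C_{ib'}-\lambda^n_{ab'})=\frac{(G_{ib}-\lambda_{ab})-(G_{ib'}-\lambda_{ab'})+o_P(1)}{2\sqrt{k\rho(\beta)}} .$$
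So, with probability tending to one, a moving row goes to the minimizer found above. The first two moments now give $P_\theta\varphi\to Q_t^\beta\varphi$ and $t(\Pi)\to t$. Lemma 3 completes the proof. ∎

## B: Proofs of the Downstream Results

### Proof of Theorem 6

Let $T_{ab}$ be the mass moved from $a$ to $b\neq a$, as a fraction of $n$. Put $h(d,y)=(d-\frac12)(y-p)$ and $h_{ab}=h(a)-h(b)$. We have $P_nh\to\delta$, while (1) gives $P_\theta h=O(\epsilon_n)+o_P(1)$. Hence
$$\sum T_{ab}h_{ab}=\delta+O(\epsilon_n)+o_P(1).$$
The routes with $h_{ab}>0$ are:

| Route | $h_{ab}$ | $\gamma_{ab}$ |
|---|---|---|
| $(1,1)\to(0,1)$ | $1-p$ | $\gamma_D$ |
| $(0,0)\to(1,0)$ | $p$ | $\gamma_D$ |
| $(1,1)\to(1,0)$ and $(0,0)\to(0,1)$ | $1/2$ | $\gamma_Y$ |
| $(1,1)\to(0,0)$ and $(1,0)\to(0,1)$ | $1/2-p$ | $(\gamma_D^2+\gamma_Y^2)^{1/2}$ |

Let $r=\min\{\gamma_D/(1-p),2\gamma_Y\}$. Then $\gamma_{ab}-rh_{ab}\ge0$ on every route. In the two cases under Assumption 1, equality holds exactly on the routes named in the theorem.

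Move the stated masses along those routes, using the empirical $\hat\delta$ and $\hat p$. This gives exact parity at rate $\hat p$. Rounding to whole rows preserves (1) with probability tending to one when $n\epsilon_n\to\infty$.

Each source cell loses a fraction bounded away from one, since $\delta/(1-p)<P(A=(1,1))$ and $\delta<P(A=(0,0))$. Under Assumption 1 we can therefore move only rows with $R_{ib}=o(1)$, at total cost $r\delta+o_P(1)$. The optimal plan costs at least $\sum T_{ab}\gamma_{ab}$. Thus
$$\sum T_{ab}(\gamma_{ab}-rh_{ab})\le O(\epsilon_n)+o_P(1),$$
and every other route carries mass $O(\epsilon_n)+o_P(1)$. The first display now determines the mass in (a). In (b) it determines the sum of the two masses. They agree up to the same error, since $P_\theta(Y=1)=\hat p+O(\epsilon_n)$.

Under Assumption 2, divide all costs by $\sqrt{k\rho(\beta)}$. By the proof of Theorem 5, all but $o_P(n)$ rows then have cost $1+o(1)$ to every other cell. Repeat the argument with each $\gamma_{ab}$ replaced by $1$ and $r=1/(1-p)$. Since $1-p>1/2$, equality holds only on $(1,1)\to(0,1)$. ∎

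*A deterministic version.* Take any dataset with four nonempty cells, $\hat p<1/2$, $\hat\delta>0$ and $\gamma_D<2(1-\hat p)\gamma_Y$, and use real weights. Let $\bar R=\frac1n\sum_i\max_bR_{ib}$, and define $h$ and $r$ with $\hat p$. The comparison plan costs at most $r\hat\delta+\bar R$, and (1) gives $|P_\theta h|\le\epsilon/4$. Every route that changes the label has $\gamma_{ab}-rh_{ab}\ge\gamma_Y-r/2$. So for every $\varphi(x,y)\in[0,1]$ that is 1-Lipschitz in $x$,
$$|P_\theta\varphi-P_n\varphi|\le\bar R+\frac{\bar R+r\epsilon/4}{\gamma_Y-r/2}.\tag{8}$$

### Proof of Theorem 9

Let $\chi,\chi'$ be finite signed measures of total mass zero. We first show that
$$\sup_S|\chi(S)\chi'(S)|\ge\tfrac15\sup_S\chi(S)\,\sup_S\chi'(S).\tag{9}$$
We may normalize both suprema on the right to one. Let $S_1,S_2$ be the positive sets of Hahn decompositions of $\chi,\chi'$. On $S_1\cap S_2$, $S_1\setminus S_2$, $S_2\setminus S_1$ and the remainder, the pairs $(\chi,\chi')$ have the form
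$$(x,y),\qquad(1-x,-y'),\qquad(-x',1-y),\qquad(x'-1,y'-1),$$
with $x,x',y,y'\in[0,1]$. The four absolute products sum to at least $\min(y,y')+1-\max(y,y')$. The absolute product on $S_1$ is $|y-y'|$. The five products therefore sum to at least one, which proves (9).

Take $\chi(S)=\operatorname{Cov}_Q(Y,\mathbf 1_S(X))$, whose supremum is $I(Q)/2$. When $\chi(S)\neq0$, the two values of the fit $s=E_Q[Y\mid\mathbf 1_S(X)]$ differ by
$$\frac{|\chi(S)|}{Q(S)Q(S^c)}\ge4|\chi(S)|.$$
If $\chi'$ is the difference of two feature laws, the means of $s$ under them differ by at least $4|\chi(S)\chi'(S)|$. Taking $\chi'=P_{X|d}-P_{X|d'}$ in (9) proves (a).

For (b), apply the same argument to $Q_d$ with $\chi'=P_{X|d}-Q_{X|d}$. In group $d$, the two-valued fit and the constant fit have $P$-means at least $\frac25I(Q_d)\mathrm{TV}(P_{X|d},Q_{X|d})$ apart. Use constant fits in all other groups. Both resulting scores are group-calibrated, and one has disparity at least half that distance. ∎

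### Proof of Theorem 10

It suffices to treat one group $d$ and sum over groups. By symmetry between the labels, assume $p_d\le p$. Put $z=1-e^{-\tau_d}\in[0,1)$, so that
$$\eta^\star=\frac{\eta}{1-z+z\eta}.$$
Let $L=\lceil2\kappa^{-1}\log n\rceil$. Condition on all $(X_i,D_i)$ and on the order. We may assume $n_d>L$, which fails with probability at most $C/n$. Index the group cyclically and write $\eta_j=\eta(X_j,d)$.

Define reference weights $\theta^\circ$ by moving a negative row $i$ exactly when $e^{-E_i}\le z^{\ell_i}$. This is a fixed cutoff on $\ell_i/E_i$. Let $\theta'$ be obtained by canceling moves longer than $L$. A run of $L$ equal labels occurs with probability at most $2n(1-\kappa)^L\le2/n$. Outside that event both labels are present and $\theta'=\theta^\circ$.

*Bias.* By independence,
$$E[\theta'_jY_j]=\eta_j\sum_{l=0}^Lz^l\prod_{i=1}^l(1-\eta_{j-i}),$$
$$E[\theta'_j(1-Y_j)]=(1-\eta_j)\Big(1-\sum_{l=1}^Lz^l\eta_{j+l}\prod_{i=1}^{l-1}(1-\eta_{j+i})\Big).$$
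Replacing each $\eta_{j\pm i}$ by $\eta_j$, and $L$ by $\infty$, turns these into $\eta_j^\star$ and $1-\eta_j^\star$. Every replaced factor is at most $1-\kappa$. So the replacement changes the $l$-th term by at most $(1-\kappa)^{l-1}\sum_{i\le l}|\eta_{j\pm i}-\eta_j|$.

Let $V=\sum_j|\eta_{j+1}-\eta_j|$. Then $\sum_j|\eta_{j\pm i}-\eta_j|\le iV$. Also $\sum_{l\ge1}(1-\kappa)^{l-1}l(l+1)/2=\kappa^{-3}$, and each omitted tail is at most $(1-\kappa)^L/\kappa$. Put $\varphi^\star(x)=\eta^\star\varphi(x,d,1)+(1-\eta^\star)\varphi(x,d,0)$. For all $\varphi\in\mathcal F$ we obtain
$$\Big|E\sum_j\theta'_j\varphi(Z_j)-\sum_j\varphi^\star(X_j)\Big|\le\frac{2V}{\kappa^3}+\frac2\kappa .$$

*Fluctuations.* The sum $\sum_j\theta'_j\varphi(Z_j)$ adds up $\varphi$ at the destination of each row. It is a function of the independent pairs $(Y_i,E_i)$, and changing one pair changes at most $L+1$ of these terms. By the bounded differences inequality it is sub-Gaussian with variance proxy at most $n(L+1)^2$.

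On the at most $2n$ points $(X_j,d,y)$, the class $\mathcal F$ has a $1/n$-net in the supremum norm of size at most $(Cn^2)^v$ (Anthony and Bartlett 1999, Theorem 12.2). The expected supremum of the centered sum is therefore at most $CL\sqrt{nv\log n}$.

Now remove the conditioning. Symmetrization with the same nets shows that $\frac1n\sum_j\varphi^\star(X_j)$ is uniformly within $C\sqrt{v\log n/n}$ of $Q^\star(\varphi\mathbf 1\{D=d\})$ in expectation. Since $EV\le n\omega_n$, the claimed bound holds for $\theta^\circ$.

*The actual cutoff.* If $N_d\ge0$, then $\theta$ and $\theta^\circ$ move initial segments of the same ordered list. If $N_d<0$, they move rows of opposite labels. In both cases
$$\sum_j|\theta_j-\theta^\circ_j|\le2\Big|\sum_j\theta_jY_j-\sum_j\theta_j^\circ Y_j\Big|.$$
The first sum on the right is $\operatorname{round}(n_d\hat p)$, which is within $C\sqrt n$ of $n\pi_dp$ in expectation. The second is within $Cnr_n$ of $n\pi_dp$ in expectation, by the bound for $\theta^\circ$ with $\varphi=y$. This proves the main inequality.

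*Bounds on $\omega_n$.* For any functions $g_d$, the triangle inequality gives
$$\omega_n\le2E|\eta-g_D(\iota)|+\frac2n\sum_d\operatorname{var}(g_d),$$
where $\operatorname{var}$ denotes total variation on $[0,1]$. This proves (c).

If $\iota(\cdot,d)$ is injective, then $\eta(\cdot,d)$ is a Borel function of it. That function can be approximated in $L^1$ by Lipschitz functions $g_d$, which proves (a).

For (b), the Hilbert curve is a $1/k$-Hölder surjection from $[0,1]$ onto $[0,1]^k$, and $\iota(x,d)$ is the least preimage of $x$. The gaps between successive keys sum to at most $2$ around each cycle. By concavity, the mean of their $(\alpha/k)$-th powers is at most $(2|\mathcal D|/n)^{\alpha/k}$. ∎
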